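# How Many Boxes Does Elimination Need? The Optimal Error with $M$ Stored Arms under Insufficient Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Box Thirding (B3), Sequential Halving and related elimination algorithms follow a fixed *timetable*: the rewards decide which arm is pulled or discarded at each step, but the pull count of that arm is set in advance. We determine the best error exponent of such algorithms with $M$ stored arms in the data-poor regime, up to universal constants. When a fixed fraction of the arms is $\epsilon/2$-best, the optimal error probability after $T$ pulls is
$$\exp\{-\Theta(T^{1-1/M}/M^2)\},\qquad\text{uniformly for }2\le M\le\ln T.$$
The lower bound allows arbitrary decision rules and unlimited sample reuse. Five stored arms give a polynomially larger worst-case exponent than B3, and $\Theta(\ln T)$ are necessary and sufficient for the best exponent of any algorithm. If the timetable is chosen adaptively in $R\le T^{1-\Omega(1)}$ rounds, the optimal exponent for fixed $M$ is $\Theta(R^{1/M}T^{1-1/M})$.

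## 1 Introduction

In best arm identification, a learner spends $T$ pulls on $N$ arms and recommends one of them. In the data-poor regime $T<N$, most arms are never examined. The learner can still succeed if a fraction $p$ of the arms is nearly optimal, and the question is how fast its error probability can decay with $T$.

Hwang and Park [1] designed Box Thirding for this regime. It keeps $O(\ln^2T)$ arms in a hierarchy of small boxes. Their analysis uses a structural fact: the occupancy of the boxes, and hence the size of the candidate set, is deterministic. They close by asking how much could be gained from reusing samples across levels.

We ask how far any algorithm with this structure can go. We require only that the pull counts of the stored arms evolve according to a timetable fixed in advance. The learner may remember every reward and use any rule to choose among arms with equal counts. With $M$ stored arms, the optimal error exponent is of order
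$$\frac{p^{1/M}(\epsilon^2T)^{1-1/M}}{M^2}.$$
Bounded memory therefore has a polynomial cost. The bound is attained without sample reuse, so reuse improves the optimal exponent by at most a constant factor.

The main contribution is the lower bound. We compare the true experiment with one in which an adversary lowers the means of selected arms during the run. Lowering a mean costs likelihood in proportion to the arm's pull count. By reading the timetable backward, the adversary catches every arm that could become the output while that arm is still cheap to change.

Section 3 describes the matching algorithm and Section 4 states the results. All proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Setup and Notations

Arm $a$ has mean $\mu_a$ and independent rewards $X$ with $\mathbb E e^{\lambda(X-\mu_a)}\le e^{\lambda^2/2}$. Let $\mu_*=\max_a\mu_a$, and let $N_\epsilon$ be the number of $\epsilon$-best arms, those with $\mu_*-\mu_a<\epsilon$. Throughout,
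$$0<\epsilon\le1,\qquad 0<p\le\tfrac14,\qquad N\ge4T.$$
An instance is *admissible* if $N_{\epsilon/2}\ge pN$.

The learner has $M$ *slots* and can pull only arms stored in them. As in B3, a new arm is drawn uniformly from the arms not yet drawn, and a discarded arm never returns. The *count* of an arm is its number of pulls so far. An empty slot has count $0$.

After at most $T$ pulls, the learner returns a stored arm $a_T$. Its *error* is $\mathbb P(\mu_*-\mu_{a_T}>\epsilon)$.

### 2.2 Related Work

#### 2.2.1 Error exponents with many good arms

Zhao et al. [2] obtain an exponent linear in $T$ up to logarithmic factors in the data-poor regime. De Heide et al. [3] do so under a gap assumption. Both algorithms keep a nearly linear number of arms.

For Bernoulli arms with a known target mean, Gong and Sellke [4] show that the optimal exponent has order $T/\ln^2T$ and find its constant. Following Grossman and Moshkovitz [5], their algorithm tests one arm at a time against moving thresholds, so its timetable is highly adaptive. We borrow the idea of a reward-distorting adversary from [4], and moving thresholds from [5].

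The main theorem of [1] is printed with the exponent $\max\{N_{\epsilon/2},\epsilon^2\}T/N$, while its appendix uses the minimum. The first form is linear in $T$ here, which Corollary 4.4 rules out for $N\gg T$. The second is $O(1)$. We use neither.

#### 2.2.2 Limited memory and adaptivity

For $(\epsilon,\delta)$-identification among all arms of a stream, memory is cheap. Building on Assadi and Wang [6], Maiti, Patil and Khan [7] use $O(r)$ stored arms and lose only an $r$-fold iterated logarithm in sample complexity. Jin et al. [8] attain the optimal expected sample complexity with one stored arm. Huang et al. [9] study simultaneous limits on bits and batches for cumulative regret.

We know of no earlier memory lower bound for the error exponent with many good arms.

## 3 The Leader Tournament

### 3.1 Box Operations and Main Algorithm

The algorithm has $D=M-1$ levels, each with one box holding its current *leader*. This architecture is that of [6, 7]. Only the tuning and the analysis are new.

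Choose integers $\beta\ge2$ and $\tau\ge1$, and arities $\beta_1=\beta$ and $\beta_2,\dots,\beta_D\in\{\beta,2\beta\}$. Put $\Pi_j=\beta_2\cdots\beta_j$, with $\Pi_1=1$ and $\Pi=\Pi_D$.

> **WINNER($j$).** If $j=0$, return a new arm. Otherwise repeat $\beta_j$ times:
>
> 1. Obtain an entrant from WINNER($j-1$).
> 2. Pull it $\tau\Pi_j$ times, and score it by the average of these rewards.
> 3. If level $j$ has no leader, make the entrant the leader. Otherwise keep whichever has the higher score and discard the other.
>
> Remove the leader from its box and return it.

The output is WINNER($D$). The algorithm uses $M$ slots and draws $\beta\Pi$ arms. Level $j$ uses $\beta_j\Pi\tau$ pulls in total.

### 3.2 Justification of the Leader Tournament

Informally, a winner is poor only if all its entrants are poor or some score is misleading. Each level therefore multiplies the error exponent by about $\beta$. One misleading score among $\beta$ is enough to spoil a level, so each level loses a factor $\beta$ in efficiency. Balancing these effects gives $\beta\approx T^{1/M}$.

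## 4 Theoretical Analysis

### 4.1 Timetables

**Definition 4.1.** A *timetable* is a feasible sequence of instructions of two kinds.

- PULL($v$): pull a stored arm of count $v$. For $v=0$, draw a new arm into an empty slot and pull it.
- DISCARD($v$), with $v\ge1$: discard a stored arm of count $v$.

An *$R$-round algorithm* executes at most $R$ timetables in succession, choosing each from the observations made before it starts. The choice among arms of count $v$, and the final output, may depend on all past rewards and on internal randomness. A *fixed-timetable algorithm* has $R=1$.

Let $\mathcal E_{M,R}(T)$ be the supremum of $-\ln(\text{worst-case error})$ over $R$-round algorithms with $M$ slots, where the worst case is over admissible instances. Write $\mathcal E_M=\mathcal E_{M,1}$.

For example, B3 has a fixed timetable: arms at the same level have the same count, and boxes fill at deterministic times. This remains true if arms are ranked by pooled averages or any other statistic. The leader tournament and Sequential Halving [10] on a random subset also have fixed timetables.

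### 4.2 Main Result

**Theorem 4.2.** Let $M\ge2$ and $B=(\epsilon^2T/p)^{1/M}$. If $B\ge2^{12}/p^2$, then
$$\frac1{320}\cdot\frac{\epsilon^2T}{M^2B}\;\le\;\mathcal E_M(T)\;\le\;3000\cdot\frac{\epsilon^2T}{M^2B}.$$

In the next three statements, $p$ and $\epsilon$ are fixed and $T\to\infty$.

**Corollary 4.3 (Every memory size).** Uniformly in $M$,
$$\mathcal E_M(T)=\begin{cases}\Theta(T^{1-1/M}/M^2),&2\le M\le\ln T,\\ \Theta(T/\ln^2T),&M\ge\ln T.\end{cases}$$
No algorithm of any kind has an exponent of larger order than $T/\ln^2T$. A fixed timetable can attain this order if and only if $M=\Omega(\ln T)$.

**Corollary 4.4 (Comparison with B3).** With or without sample reuse, B3 has error at least $\exp\{-O(T^{0.79})\}$ on some admissible instance. A leader tournament with five slots, tuned without knowing $p$ or $\epsilon$, has error at most $\exp\{-\Omega(T^{0.8})\}$ on every admissible instance. With six slots it can be made anytime.

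The polynomial loss persists even when the timetable is revised often.

**Theorem 4.5 (Revised timetables).** Fix $M\ge2$ and $0<\alpha<1$. Uniformly for $1\le R\le T^\alpha$,
$$\mathcal E_{M,R}(T)=\Theta\big(R^{1/M}T^{1-1/M}\big).$$

### 4.3 Error Probability of the Leader Tournament

**Proposition 4.6.** Suppose that, given the past, each new arm has mean at least $m$ with probability at least $q$. Then for every $\eta>0$, the output $a$ satisfies
$$\mathbb P(\mu_a\le m-\eta)\le\exp\Big\{-\Pi\Big[\tfrac12\min\Big\{q\beta,\frac{\eta^2\tau}{2D}\Big\}-2\ln(2\beta)\Big]\Big\}.$$

Splitting $\eta$ equally among the levels would lose a further factor $D$. The proof avoids this by tracking one exponential moment through all levels.

### 4.4 Error Probability of an Arbitrary Timetable

A *marking rule* observes the run and gives arms marks from $\{1,\dots,L\}$. An arm receives each mark at most once. Marks depend only on the past and on choices the learner has already made. In particular, an arm may be marked after it is selected for a pull but before the reward is seen. The rule is *complete* if the output always ends with all $L$ marks.

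Let $u_{a,i}$ be the count of arm $a$ when it receives mark $i$. Let $S_a(u)$ be the sum of the noise terms in its first $u$ rewards. Summing over the marks actually given, define
$$H=\sum_{a,i}1,\qquad G=\sum_a\sum_{i,i'}\min\{u_{a,i},u_{a,i'}\},\qquad Z=\sum_{a,i}S_a(u_{a,i}).$$

Put $\Delta=2\epsilon/L$ and $\rho=8p/\epsilon$. In the *drifting experiment* $\mathbb Q$, the initial means are independent with density $f(x)=\rho e^{\rho x}$ on $x\le0$. The noise is standard Gaussian, and each mark lowers the arm's current mean by $\Delta$.

**Proposition 4.7 (Cost of a marking).** Suppose $pN\ge2$. For any algorithm and any complete marking rule, some admissible Gaussian instance has error at least
$$\tfrac12\exp\big\{-\mathbb E_{\mathbb Q}\big[\rho\Delta H+\tfrac12\Delta^2G+\Delta Z\big]\big\}.$$

The next proposition is the combinatorial core. For real $b\ge2$ and $\omega>0$, and for $i,l\in\{1,\dots,M\}$, define
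$$w_{i,l}=\omega2^ib^{M-l},\qquad \theta_{i,l}=w_{i,l}\ \ (l<M),\qquad \theta_{i,M}=0,\qquad \theta_{i,0}=\infty.$$

**Proposition 4.8 (A cheap marking exists).** Suppose $R\omega(2b)^M\le T$, and put $W=8T/b$. Every $R$-round algorithm with $M$ slots has a complete marking rule with $L=M$ in which each mark $i$ is assigned a *type* $(i,l)$ when it is given, and on every run:

1. a mark of type $(i,l)$ is given at count at most $\theta_{i,l}$;
2. the weights $w_{i,l}$ of all marks sum to at most $W$;
3. $G\le15W$.

Together these propositions give the lower bound.

**Theorem 4.9.** Let $M\ge2$ and $B_R=(\epsilon^2T/(pR))^{1/M}\ge3/p^2$. Every $R$-round algorithm with $M$ slots has error at least
$$\tfrac12\exp\{-2800\,\epsilon^2T/(M^2B_R)\}$$
on some admissible Gaussian instance.

## 5 Conclusion

For fixed-timetable algorithms in the data-poor regime, the number of stored arms determines the order of the optimal error exponent. B3 can be improved polynomially with constant memory. Reaching the unrestricted optimum requires logarithmic memory, regardless of how samples are reused.

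Our results are worst-case statements, and the constants are not optimized. We leave open the exact leading constant and the regime of rare good arms excluded by the condition $B\ge2^{12}/p^2$.

## Appendix A: Known Inequalities and an Auxiliary Lemma

We use two standard facts.

- A binomial variable $Y$ satisfies $\mathbb P(Y\ge\lfloor\mathbb EY\rfloor)\ge1/2$.
- (Hoeffding) The average of $n$ variables in $[0,1]$, independent or sampled without replacement, deviates from its mean by more than $x$ with probability at most $2e^{-2nx^2}$.

The learner selects arms with favorable noise, so $Z$ need not have mean zero. The following lemma controls this bias.

**Lemma A.1.** Consider a group of marks on distinct arms, where membership in the group is known when a mark is given. Suppose each is given at count at most $\theta$, with $\theta>0$, and there are always at most $V/\theta$ of them. Then their contribution to $\mathbb E_{\mathbb Q}Z$ is at most $3V^{3/4}T^{1/4}\theta^{-1/2}$.

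*Proof.* Stop observing arm $a$ when it receives a mark of the group, its count reaches $\lfloor\theta\rfloor$, or the run ends. Let $\sigma_a$ be its count at that time, and put $s_a=S_a(\sigma_a)$. Optional stopping gives
$$\mathbb E\big[e^{-\sigma_a/(2\theta)}\cosh(s_a/\sqrt\theta)\big]=1.$$
Hence
$$\mathbb E\big[e^{-\sigma_a/(2\theta)}\big(\cosh(s_a/\sqrt\theta)-1\big)\big]=\mathbb E\big[1-e^{-\sigma_a/(2\theta)}\big]\le\frac{\mathbb E\sigma_a}{2\theta}.$$
Since $\sigma_a\le\theta$, $\sum_a\sigma_a\le T$ and $\cosh x-1\ge x^4/24$, we obtain $\mathbb E\sum_as_a^4\le20\theta T$. By Hölder's and Jensen's inequalities, the contribution is at most $(V/\theta)^{3/4}(20\theta T)^{1/4}$. ∎

## Appendix B: Proofs of Theoretical Results

### B.1 Proofs of Section 4.2

#### B.1.1 Theorem 4.2

The upper bound on $\mathcal E_M$ is Theorem 4.9 with $R=1$. The additive $\ln2$ is absorbed because $\epsilon^2T/(M^2B)=pB^{M-1}/M^2\ge1$.

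For the other direction, put $Y=\epsilon^2T/(10D^2p)$. Let $\beta$ be the power of two with $\beta^M\le Y<(2\beta)^M$. Since $10D^2\le4^M$, we have $B/8\le\beta\le B$. In particular $\beta\ge512/p^2$, so
$$p\beta\ge16\sqrt{2\beta}\ge16\ln(2\beta).$$

Set as many of $\beta_2,\dots,\beta_D$ to $2\beta$ as possible subject to $\beta^2\Pi\le Y$. Then $\beta^2\Pi>Y/4$. Take
$$\tau=\lceil4Dp\beta/\epsilon^2\rceil\le5Dp\beta/\epsilon^2.$$
The tournament uses at most $2D\beta\Pi\tau\le T$ pulls and draws $\beta\Pi\le T/\tau\le pN/2$ arms.

Proposition 4.6 therefore applies with $m=\mu_*-\epsilon/2$, $\eta=\epsilon/2$ and $q=p/2$. It gives an exponent of at least
$$\Pi\Big[\frac{p\beta}4-2\ln(2\beta)\Big]\ge\frac{p\beta\Pi}8\ge\frac{pY}{32\beta}\ge\frac{\epsilon^2T}{320M^2B}.\qquad∎$$

#### B.1.2 Corollary 4.3

We first prove the unrestricted bound, a Gaussian version of the one in [4]. Take $L=\lfloor\frac12\log_2(\epsilon^2T)\rfloor$ and $\theta_i=2^i/\Delta^2$. Then $\theta_L\le T$. Give mark $i$ just before an arm's count first exceeds $\theta_i$, and give the output its missing marks at the end.

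The thresholds exceeded by an arm sum to at most twice its final count. The thresholds of all marks therefore sum to at most $2T+2\theta_L\le4T$. This gives $H\le2\Delta^2T$ and $G\le12T$. Applying Lemma A.1 to each $i$ gives $\mathbb EZ=O(\Delta T)$. By Proposition 4.7, the exponent is $O(\Delta^2T)=O(T/\ln^2T)$.

Let $M_0=\Theta(\ln T)$ be the largest $M$ covered by Theorem 4.2. That theorem proves the formula for $M\le M_0$ and gives $\mathcal E_{M_0}=\Theta(T/\ln^2T)$. For $M\ge M_0$, use monotonicity in $M$ and the unrestricted bound. The two displayed expressions have the same order when $M=\Theta(\ln T)$.

Finally, with $x=(\ln T)/M\ge1$, their ratio is $x^2e^{-x}$. It stays bounded away from zero exactly when $x$ stays bounded. ∎

#### B.1.3 Corollary 4.4

In B3, each promotion from a level is accompanied by a discard at that level. At most $T/2^l$ arms therefore reach level $l$.

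An arm at level $l$ has count $\sum_{j\le l}\lceil r_0^j\rceil=O(r_0^l)$, where $r_0+r_0^{3/2}=4$ and $\log_2r_0<0.79$. So the output has count at most some $\theta=O(T^{0.79})$, whatever ranking rule is used.

Take $L=1$ and mark only the output, at the end. Then $H=1$ and $G\le\theta$, and Lemma A.1 gives $\mathbb EZ\le3(\theta T)^{1/4}$. Proposition 4.7 proves the first claim.

For the second claim, take $D=4$ and $\beta_j=\tau=\lfloor(T/4)^{1/5}\rfloor$. Only $o(T)$ arms are drawn, so Proposition 4.6 applies with $q=p/2$ and gives the exponent $\Omega(T^{4/5})$. For the anytime version, restart with doubling budgets and keep the last completed output in a sixth slot. ∎

#### B.1.4 Theorem 4.5

Theorem 4.9 gives the upper bound on $\mathcal E_{M,R}$. For the other direction, put $h=\lceil M/(1-\alpha)\rceil$ and $\gamma=\epsilon/(4h+6)$. If $R\le h$, Theorem 4.2 suffices, so assume $R>h$. Below, $c>0$ is a sufficiently small constant.

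**Step 1: Finding a target.** In the first round, draw $n=\lfloor cT\rfloor$ arms one at a time. Pull each a constant number of times and then discard it. Choose this constant so that each average is off by more than $\gamma$ with probability at most $p/16$.

Let $\bar\mu$ be the $\lceil pN/8\rceil$-th largest mean. By Hoeffding's inequality, the following hold except with probability $e^{-\Omega(T)}$:

- at least $3pn/4$ drawn arms are $\epsilon/2$-best;
- at most $pn/4$ drawn arms have mean above $\bar\mu$;
- at most $pn/8$ averages are off by more than $\gamma$.

Let $m$ be the $\lceil pn/2\rceil$-th largest average minus $\gamma$. On this event, $\mu_*-\epsilon/2-2\gamma\le m\le\bar\mu$. The whole algorithm will draw $n+o(T)\le pN/16$ arms, so each later draw has mean at least $m$ with conditional probability at least $p/16$.

**Step 2: Repeated testing.** Put
$$\beta=\lfloor c(T/R)^{1/M}\rfloor,\qquad k=\lfloor((R-1)/h)^{1/h}\rfloor.$$
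Then $k^h=\Theta(R)$, and $k\le\beta$ for large $T$.

Let $F_0$ be the leader tournament with $\beta_j=\tau=\beta$. For $1\le r\le h$, procedure $F_r$ makes up to $k$ attempts. Each attempt runs $F_{r-1}$ and tests the result with $k^r\beta^{M-1}$ fresh pulls. The arm is returned if its average is at least $m-2r\gamma$ or this is the last attempt. Otherwise it is discarded.

Procedure $F_h$ uses $M$ slots and $O(k^h\beta^M)$ pulls, which fits the budget for small $c$. Ending a round after each test takes at most $hk^h\le R-1$ rounds.

**Step 3: Error.** Let $\delta_r$ bound the conditional probability that $F_r$ returns a mean below $m-(2r+1)\gamma$. Proposition 4.6 gives $\delta_0\le\exp\{-\Omega(\beta^{M-1})\}$. If $F_r$ fails, then either all $k$ calls to $F_{r-1}$ fail or some test is off by more than $\gamma$. Thus
$$\delta_r\le\delta_{r-1}^k+2k\exp\{-\gamma^2k^r\beta^{M-1}/2\}.$$
Since $h$ is constant, $-\ln\delta_h=\Omega(k^h\beta^{M-1})=\Omega(R^{1/M}T^{1-1/M})$. Finally, $m-(2h+1)\gamma\ge\mu_*-\epsilon$. ∎

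### B.2 Proof of Proposition 4.6

Define
$$X(a)=\min\{\eta,(m-\mu_a)_+\},\qquad \lambda=\min\Big\{\frac{q\beta}\eta,\frac{\eta\tau}{2D}\Big\},\qquad\lambda_j=\lambda\Pi_j.$$
We construct $\varphi_j$ such that the output of each call to WINNER($j$) satisfies $\mathbb E[e^{\lambda_jX}\mid\text{past}]\le e^{\varphi_j}$.

Let $a_1,\dots,a_{\beta_j}$ be the entrants, with score errors $\xi_1,\dots,\xi_{\beta_j}$. Let $k_*$ index an entrant of largest mean, and let $\hat k$ index the winner. Then
$$X(a_{\hat k})\le\min_kX(a_k)+\xi_{\hat k}-\xi_{k_*}.$$

The level-$j$ scores do not affect which arms enter this call. Given the entrants, the errors are therefore independent and sub-Gaussian with variance proxy $1/(\tau\Pi_j)$. Summing over the possible winners gives
$$\mathbb E\big[e^{\lambda_j(\xi_{\hat k}-\xi_{k_*})}\mid\text{past, entrants}\big]\le\beta_je^{\lambda^2\Pi_j/\tau}.$$

For $j=1$, we have $\mathbb E[e^{\lambda\min_kX(a_k)}\mid\text{past}]\le1+e^{\lambda\eta}(1-q)^\beta\le2$. For $j\ge2$, use $\lambda_j\min_kX(a_k)\le\lambda_{j-1}\sum_kX(a_k)$ and condition successively. We may thus take
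$$\varphi_1=\ln(2\beta)+\lambda^2/\tau,\qquad \varphi_j=\beta_j\varphi_{j-1}+\ln\beta_j+\lambda^2\Pi_j/\tau.$$

Dividing by $\Pi_j$ and summing yields
$$\varphi_D/\Pi\le2\ln(2\beta)+D\lambda^2/\tau\le2\ln(2\beta)+\lambda\eta/2.$$
Markov's inequality gives $\mathbb P(X=\eta)\le e^{\varphi_D-\lambda\Pi\eta}$, which proves the claim. ∎

### B.3 Proofs of Section 4.4

#### B.3.1 Proposition 4.7

Label the arms in the order in which they would be drawn. Under $\mathbb P$, let their means $m_a$ be independent with density $f$ and constant in time, with standard Gaussian noise. Under $\mathbb Q$, let $m_a$ denote the *final* mean of arm $a$.

The learner's internal randomness has the same law in both experiments, and we condition on it. The rewards $x$ then determine all marks. Let $I_a$ be the final number of marks on arm $a$. Let $A_s$ be the arm used at pull $s$, and let $g_s$ be the number of marks it receives after that pull.

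For fixed $x$, the map from initial to final means is a translation. Writing $\phi$ for the standard normal density, the densities of $(m,x)$ are therefore
$$\mathbb Q:\ \prod_af(m_a+\Delta I_a)\prod_s\phi(x_s-m_{A_s}-\Delta g_s),\qquad
\mathbb P:\ \prod_af(m_a)\prod_s\phi(x_s-m_{A_s}).$$

Let $z_s=x_s-m_{A_s}-\Delta g_s$ be the noise under $\mathbb Q$. We have $\sum_sg_s^2=G$ and $\sum_sg_sz_s=Z$, so $\mathbb Q$-almost surely
$$\ln\frac{d\mathbb Q}{d\mathbb P}=\rho\Delta H+\sum_s\frac{(z_s+\Delta g_s)^2-z_s^2}2=\rho\Delta H+\tfrac12\Delta^2G+\Delta Z.$$

Completeness gives $m_{a_T}\le-2\epsilon$ almost surely under $\mathbb Q$. By Jensen's inequality,
$$\mathbb P(m_{a_T}\le-2\epsilon)\ge\exp\Big\{-\mathbb E_{\mathbb Q}\ln\frac{d\mathbb Q}{d\mathbb P}\Big\}.$$

Under $\mathbb P$, arms $T+1,\dots,N$ are independent of this event. There are at least $3N/4$ of them, and each has mean above $-\epsilon/2$ with probability $1-e^{-4p}\ge2p$. With probability at least $1/2$, at least $\lfloor3pN/2\rfloor\ge pN$ of them do.

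When both events occur, $-\epsilon/2<\mu_*\le0$, the instance is admissible, and the output errs. Averaging over instances completes the proof. ∎

#### B.3.2 Proposition 4.8

We define the rule separately in each round, using that round's timetable. Every arm still stored at the end of a round will have all marks. Thus all marks of a given arm are given within one round.

**Step 1: Depths.** Sort the slots by count, $t_1\ge\dots\ge t_M$, and set $t_{M+1}=0$. The timetable determines this vector throughout the round. Call position $l$ *$i$-high* if $t_l>\theta_{i,l}$.

For each $i$, define a *depth* $d_i$ backward in time. The maximum of an empty set is taken to be $0$.

- **(a)** After the last instruction, $d_i$ is the largest $i$-high position.
- **(b)** If $d_i=d$ after a pull, then before the pull $d_i$ is the largest position $l\le d$ that is $i$-high at that time.
- **(c)** Suppose $d_i=d$ after DISCARD($v$). If $v\le\theta_{i,d}$, then $d_i=d$ before it. Otherwise call the discard an *$i$-reset*, and let $d_i$ before it be the largest $i$-high position at that time.

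We claim that at all times
$$\text{exactly }d_i\text{ stored arms have count above }\theta_{i,d_i}.\tag{1}$$
This is trivial for $d_i=0$. For $d=d_i\ge1$, it says $t_d>\theta_{i,d}\ge t_{d+1}$.

That inequality holds whenever $d$ is high and $d+1$ is not. This covers (a), resets, and a change of depth in (b). If the depth is unchanged in (b), then $d$ is high and undoing the pull cannot increase $t_{d+1}$. Undoing any other discard restores an arm of count at most $\theta_{i,d}$. This proves (1).

After a reset there is an empty slot and $\theta_{i,d}<v<\infty$, so $1\le d<M$. Before the reset, $d+1$ arms exceed $\theta_{i,d}\ge\theta_{i,d+1}$, so position $d+1$ is high. Hence, in forward time, $d_i$ increases only at pulls and decreases only at $i$-resets.

We also have
$$d_1\ge d_2\ge\dots\ge d_M.\tag{2}$$
Every $(i+1)$-high position is $i$-high, so (a) establishes (2) and (b) preserves it. In (c), the inequality $\theta_{i,d_i}\le\theta_{i+1,d_{i+1}}$ shows that an $(i+1)$-reset is also an $i$-reset. If only $i$ resets, then $d_i$ increases in backward time. So (c) preserves (2) as well.

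**Step 2: The marking rule.** At a pull, order the slots so that the selected arm comes first among those of equal count. This order is valid both before and after the pull.

If the pull raises $d_i$ from $d'$ to $d$, an *event $(i,l)$* occurs for each $d'<l\le d$, before the reward is seen. The event gives mark $i$, with type $(i,l)$, to the arm in position $l$, unless that arm already has the mark. At the end of the round, raise every $d_i$ to $M$ in the same way. Events on empty slots do nothing.

By (a) and (b), position $l$ is not $i$-high when event $(i,l)$ occurs. This proves property 1.

We next show by forward induction that
$$\text{the arms in positions }1,\dots,d_i\text{ carry mark }i.\tag{3}$$
By (1), this set of arms does not depend on how ties are ordered. At the start of a round, every stored arm has all marks. At a pull, the events mark the added positions. At a discard, the threshold $\theta_{i,d_i}$ does not decrease, so by (1) no arm joins the set.

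Thus all stored arms have all marks at the end of the round, and the rule is complete. By (2) and (3), an arm with mark $i'$ received each mark $i<i'$ no later. In particular, $u_{a,i}\le u_{a,i'}$.

**Step 3: Total weight.** Give event $(i,l)$ the weight $w_{i,l}$. Let $W_i$ be the total weight of events with first index $i$.

Between two events $(i,l)$ in one round, some $i$-reset takes $d_i$ below $l$. Charge the earlier event to the first such reset. An $i$-reset that leaves depth $d$ is charged at most
$$\sum_{l>d}w_{i,l}\le2\theta_{i,d}/b.$$

Fix an instruction DISCARD($v$). For each $i$ that resets there, $\theta_{i,d_i}<v$, where $d_i$ is the depth after the discard. By (2), these thresholds at least double as $i$ increases. They therefore sum to at most $2v$, and the discard is charged at most $4v/b$. The counts of all discarded arms sum to at most $T$.

At most one event of each type per round remains uncharged. Hence
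$$\sum_iW_i\le\frac{4T}b+R\sum_{i,l}w_{i,l}\le\frac{4T}b+\frac{4R\omega(2b)^M}b\le W.\tag{4}$$
This proves property 2.

**Step 4: Arms with several marks.** Fix $i<i'$ and put $g=i'-i$. We show that
$$\sum_{a\text{ with mark }i'}u_{a,i}\le(2g+3)2^{-g}W_{i'}.\tag{5}$$
Suppose arm $a$ receives the two marks in events $(i,l)$ and $(i',l')$. Property 1 gives
$$u_{a,i}\le2^{-g}w_{i',l}.\tag{6}$$

If $l'\le l$, then $u_{a,i}\le2^{-g}w_{i',l'}$. Each event marks at most one arm, so these arms contribute at most $2^{-g}W_{i'}$.

Now suppose $l'>l$. Just before the first event, $d_{i'}\le d_i<l$. Just after the second, $d_{i'}>l$. Some event $e$ of type $(i',l)$ therefore occurs between these two moments, endpoints included. Assign $a$ to one such event.

Fix $e$. Split its assigned arms into two classes, using the first $i'$-reset after $e$ in the round.

- *Arms receiving mark $i'$ before that reset,* or all assigned arms if there is no such reset. The depth $d_{i'}$ does not decrease during this period. These arms are therefore marked at distinct positions $l+r$ with $r\ge1$, and $u_{a,i}\le u_{a,i'}\le w_{i',l+r}$.
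- *Arms receiving mark $i'$ after that reset.* Just before the reset, they are stored, carry mark $i$, and lack mark $i'$. At that moment $d_{i'}\ge l$ is the largest $i'$-high position. By (3), they occupy distinct positions $l+r>d_{i'}$. None of these positions is high, so again $u_{a,i}\le w_{i',l+r}$.

Combining these bounds with (6) and $b\ge2$, the arms assigned to $e$ contribute at most
$$2w_{i',l}\sum_{r\ge1}\min\{2^{-g},2^{-r}\}=2(g+1)2^{-g}w_{i',l}.$$
Summing over $e$ proves (5).

Finally, (4) and (5) give
$$G=\sum_{a,i}u_{a,i}+2\sum_{i<i'}\ \sum_{a\text{ with mark }i'}u_{a,i}
\le W\Big(1+2\sum_{g\ge1}(2g+3)2^{-g}\Big)=15W.\qquad∎$$

#### B.3.3 Theorem 4.9

Take $L=M$, so that $\Delta=2\epsilon/M$, and set
$$\omega=\frac p{\Delta^2},\qquad b=\frac12\Big(\frac T{R\omega}\Big)^{1/M}=\frac12\Big(\frac4{M^2}\Big)^{1/M}B_R.$$
Since $(4/M^2)^{1/M}\ge e^{-1/e}>2/3$, we have $b\ge B_R/3\ge p^{-2}\ge2$. The assumption on $B_R$ also implies $pN\ge2$.

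Use the rule of Proposition 4.8, with $W=8T/b$. We bound the three terms in Proposition 4.7.

Every mark has weight at least $2\omega$, so
$$\rho\Delta H\le\frac{\rho\Delta W}{2\omega}=\frac8M\Delta^2W\le4\Delta^2W.$$
Property 3 gives $\frac12\Delta^2G\le7.5\Delta^2W$.

Marks of type $(i,M)$ are given at count zero and contribute nothing to $Z$. For $l<M$, the marks of type $(i,l)$ lie on distinct arms and number at most $W/\theta_{i,l}$. Summing two geometric series gives
$$\sum_i\sum_{l<M}\theta_{i,l}^{-1/2}\le9(\omega b)^{-1/2}.$$
Applying Lemma A.1 to each type,
$$\mathbb E_{\mathbb Q}Z\le27W^{3/4}T^{1/4}(\omega b)^{-1/2}\le17W\Delta\,p^{-1/2}b^{-1/4}\le17\Delta W.$$

The total cost in Proposition 4.7 is therefore at most
$$29\Delta^2W=\frac{928\,\epsilon^2T}{M^2b}\le\frac{2800\,\epsilon^2T}{M^2B_R}.\qquad∎$$
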